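\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{The $L^1$-Potts functional on trees and cycles:\\ near-linear versus quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact minimization of the $L^1$-Potts functional for data on the vertices of a graph. For a chain of $n$ samples, Weinmann, Storath and Demaret gave an algorithm which needs $O(n^2)$ time and $O(n)$ space. We show that a minimizer can be computed on every tree in $O(n\log^2 n)$ time and $O(n)$ space, even if each edge has its own jump penalty. With arbitrary positive weights in the data term, the time on trees is $n\,2^{O(\sqrt{\log n})}$. Closing a chain to a cycle changes the picture. The periodic problem can be solved in $O(n^2\log^2 n)$ time, and we prove that the exponent $2$ is optimal under the $k$-Cycle hypothesis, already for unit weights and a single penalty.
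\end{abstract}

\section{Introduction}

This paper is concerned with the \emph{$L^1$-Potts functional}
\begin{equation}\label{eq:potts}
 P(u)=\sum_{e=\{v,v'\}\in E}\gamma_e\,\mathbf 1[u_v\ne u_{v'}]+\sum_{v\in V}w_v\,|u_v-f_v|,
 \qquad u\in\R^V,
\end{equation}
on a graph $(V,E)$ with $n\ge2$ vertices. The data $f_v$ are real numbers, the weights $w_v$ are positive and the jump penalties $\gamma_e$ are nonnegative. The classical case is a chain with unit weights and one common penalty $\gamma$.

Minimizers of \eqref{eq:potts} are piecewise constant approximations of $f$ which tolerate heavy-tailed noise and mild blur; see \cite{WSD,SWU} for these properties and for the history of the model. Chains model time series, trees model data on hierarchies and branching structures, and cycles model periodic signals. On grids, Potts problems with general data terms are NP-hard, and one resorts to approximations \cite{BVZ,FG}.

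Our contributions are the following: (i) near-linear bounds on the size of the functions which occur in dynamic programming for \eqref{eq:potts} on trees; (ii) an exact algorithm for trees with near-linear worst-case running time; (iii) a conditional quadratic lower bound for cycles, which shows that the restriction to trees in (ii) is essential.

Regarding (i), dynamic programming on a tree passes piecewise affine functions, called messages, from the leaves to the root. Each step truncates a message at a constant, which may double the number of its pieces. V.~Kolmogorov, T.~Pock and M.~Rol\'inek \cite{KPR} meet this difficulty for the related truncated total variation model, where they obtain an exponential bound. For the corresponding recursion with affine vertex costs, J.~Carlson and D.~Eppstein \cite{CE} proved a linear bound. For \eqref{eq:potts} we obtain $O(n)$ pieces for unit weights and $n\,2^{O(\sqrt{\log n})}$ pieces for arbitrary weights. This is Theorem~\ref{thm:kinks} in Section~\ref{sec:messages}.

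Regarding (ii), F.~Friedrich et al.\ \cite{FKLW} solved the problem on chains in $O(n^2\log n)$ time. A.~Weinmann, M.~Storath and L.~Demaret \cite[Section~3.4]{WSD} achieved $O(n^2)$ time and $O(n)$ space for a common penalty and weights of bounded ratio. Later, M.~Storath, A.~Weinmann and M.~Unser \cite{SWU} obtained $O(Kn)$ time for data with $K$ distinct values. Their recursion extends to trees, but it is quadratic for generic data. Functional pruning \cite{Rig,FR} is often fast in practice, and its worst-case guarantee on chains is again quadratic. We know of no earlier subquadratic bound for trees. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:algorithm}, gives
\[
 O(n\log^2 n)\ \text{time and}\ O(n)\ \text{space}
\]
on every tree with unit weights and arbitrary penalties. For arbitrary weights it gives $n\,2^{O(\sqrt{\log n})}$ time on every tree. On chains the displayed bounds hold for all weights, so the theorem contains that of \cite{WSD}.

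The main idea is that the minimum of a message can be found without carrying out the truncations. It suffices to correct the message at the data values which have just entered. To exploit this we use heavy paths \cite{ST}, a variant of the convex hull tree of M.~Overmars and J.~van Leeuwen \cite{OvL}, and a block decomposition in the spirit of \cite{BS}. Fast merging of piecewise affine functions on trees has been used before for facility location \cite{SF} and for convex total variation problems \cite{KPR}.

Regarding (iii), a cycle can be handled by opening it at each of its edges in turn. In Section~\ref{sec:cycles} we show that this is essentially optimal (Theorem~\ref{thm:cycle}). We reduce the detection of directed $k$-cycles in sparse graphs to the classical functional with periodic boundary conditions. Hence no $O(n^{2-\varepsilon})$ algorithm exists unless the $k$-Cycle hypothesis of B.~Ancona et al.\ \cite{AHRVW} fails.

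\section{The Potts model on trees and the size of its messages}\label{sec:messages}

In this section and the next, the graph is a tree. We first set up the dynamic program. Then we bound the number of pieces of the functions involved; the result is Theorem~\ref{thm:kinks}.

Logarithms are to base $2$. Piecewise affine functions are continuous and have finitely many pieces. A \emph{kink} is a point where the slope changes; it is \emph{convex} if the slope increases and \emph{concave} otherwise.

\subsection{Messages and heavy paths}

We fix a root; in a chain we take an endpoint. Let $T_v$ be the vertex set of the subtree rooted at $v$. Let $\gamma_v$ be the penalty of the edge from $v$ to its parent, with $\gamma_v=0$ at the root. We write $F_v(y)$ for the minimum of the Potts functional of $T_v$ under the constraint $u_v=y$. Minimizing separately over the subtrees of the children gives the usual recursion
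\begin{equation}\label{eq:dp}
\begin{gathered}
 F_v(y)=w_v|y-f_v|+\sum_{c\text{ child of }v}M_c(y),\\
 \mu_v=\min_y F_v(y),\qquad \theta_v=\mu_v+\gamma_v,\qquad M_v=\min(F_v,\theta_v).
\end{gathered}
\end{equation}
We call $M_v$ the \emph{message} of $v$. At the root, $\mu_v=\min P$.

At each inner vertex we declare one child with a largest subtree to be \emph{heavy} and the others to be \emph{light}. The edges to heavy children partition $V$ into \emph{heavy paths}, each of which ends in a leaf. The subtree of a light child has at most half the size of that of its parent. Hence the way from any vertex to the root meets at most $1+\log n$ heavy paths.

Consider a heavy path $v_1,\dots,v_m$, where $v_1$ is the leaf. We abbreviate $F_t=F_{v_t}$, $\mu_t=\mu_{v_t}$, $\theta_t=\theta_{v_t}$, and put $F_0=\theta_0=0$. Let $V_t$ consist of $v_t$ and the subtrees of its light children. Let $n_t=|V_t|$, $N=\sum_t n_t=|T_{v_m}|$, and
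\[
 h_t(y)=w_{v_t}|y-f_{v_t}|+\sum_{c\text{ light child of }v_t}M_c(y).
\]
Then \eqref{eq:dp} becomes
\begin{equation}\label{eq:path}
 F_t=h_t+\min(F_{t-1},\theta_{t-1})=\min_{1\le s\le t}\,(\theta_{s-1}+h_s+\dots+h_t).
\end{equation}
For an index interval $I=[l,r]$ we put $V_I=\bigcup_{t\in I}V_t$, $n_I=|V_I|$, and
\[
 a_I=\min_{s\in I}\,(\theta_{s-1}+h_s+\dots+h_r),\qquad b_I=h_l+\dots+h_r .
\]
If the interval $J$ starts at $r+1$, the definitions give
\begin{align}
 F_r&=\min(a_I,\;F_{l-1}+b_I),\label{eq:transfer}\\
 a_{I\cup J}&=\min(a_J,\;a_I+b_J),\qquad b_{I\cup J}=b_I+b_J.\label{eq:merge}
\end{align}

A function is \emph{of type $X$}, where $X\subseteq V$, if it is a finite minimum of functions
\begin{equation}\label{eq:type}
 y\mapsto \mathrm{const}+\sum_{x\in C}w_x|y-f_x|,\qquad C\subseteq X .
\end{equation}
The minimum of functions of types $X$ and $X'$ is of type $X\cup X'$. So is their sum, provided that $X$ and $X'$ are disjoint. By induction, $M_v$ is of type $T_v$, $h_t$ is of type $V_t$, and $a_I,b_I$ are of type $V_I$.

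\subsection{The number of kinks}

\begin{lemma}\label{lem:type}
Let $g$ be of type $X$. Every convex kink of $g$ is a data value $f_x$ with $x\in X$. If the weights are integers, then $g$ has at most $|X|+2\sum_{x\in X}w_x$ kinks.
\end{lemma}

\begin{proof}
At any point $y$, some function \eqref{eq:type} touches $g$ from above. Its right slope is at least that of $g$, and its left slope is at most that of $g$. Hence
\[
 g'(y+)-g'(y-)\le 2\sum_{x\in X:\ f_x=y}w_x .
\]
This proves the first claim, and it shows that the increases of the slope add up to at most $2\sum_{x\in X}w_x$. Since $g$ is bounded below, its last slope is at least its first slope. So the decreases add up to at most the same amount. For integer weights all slopes are integers, and each concave kink decreases the slope by at least $1$.
\end{proof}

With real weights the slope may decrease by arbitrarily small amounts, and we need another argument. A \emph{subdivision} for functions $g_1,\dots,g_p$ on an interval $J$ is a finite set of points which cuts $J$ into intervals on each of which a single $g_s$ equals $\min(g_1,\dots,g_p)$. The next lemma is a case of the classical bound for Davenport--Schinzel sequences of order two \cite{SA}.

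\begin{lemma}\label{lem:two}
Let $g_1,\dots,g_p$ be piecewise affine. Assume that the differences $g_s-g_{s'}$, $s<s'$, are all concave on $J$, or all convex on $J$. Then there is a subdivision of $J$ with at most $2p-2$ points.
\end{lemma}

\begin{proof}
Reversing the order if necessary, we may assume concavity. The set on which $g_p$ is minimal is an intersection of superlevel sets of concave functions, hence an interval. Add its endpoints to a subdivision for $g_1,\dots,g_{p-1}$, and use induction.
\end{proof}

The bound in the following lemma does not depend on the number of concave kinks. This is what prevents the losses on nested heavy paths from multiplying.

\begin{lemma}\label{lem:switch}
Let $g_1,\dots,g_p$ be piecewise affine on $\R$. Assume that the numbers of convex kinks of the differences $g_s-g_{s+1}$ add up to at most $c$. Then there is a subdivision of $\R$ with at most $2\cdot 8^{D}(p+c)$ points, where $D=\lceil\sqrt{\log p}\,\rceil$.
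\end{lemma}

\begin{proof}
Let $p\ge2$ and $r=2^D$, so that $r^D\ge p$. For an index interval $I$, let $S(I)$ be the least size of a subdivision of $\R$ for $(g_s)_{s\in I}$. Let $c_I$ count the convex kinks of the differences $g_s-g_{s+1}$ with $s,s+1\in I$.

Split $I$ into at most $r$ intervals $I_j$. Merge smallest subdivisions for the $I_j$ into one sorted list, keeping multiplicities. Cut $\R$ at every $r$th entry of the list and at the $c_I$ convex kinks. This gives at most $1+c_I+\frac1r\sum_jS(I_j)$ windows. The interior of a window contains fewer than $r$ entries of the list. So on this window $\min_{s\in I}g_s$ is the minimum of fewer than $2r$ of the functions. Their differences $g_s-g_{s'}$, $s<s'$, are sums of consecutive differences, and are therefore concave on the window. By Lemma~\ref{lem:two}, fewer than $4r$ intervals per window suffice. Thus
\[
 S(I)\le 4r(1+c_I)+4\sum\nolimits_j S(I_j).
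\]
We start with $[1,p]$ and split as evenly as possible. After $D$ levels only singletons remain, and for these $S=0$. On each level the numbers $1+c_I$ add up to at most $p+c$. Hence
$S([1,p])\le 4r(p+c)(1+4+\dots+4^{D-1})\le 2\cdot8^D(p+c)$.
\end{proof}

We call $\rho\ge1$ a \emph{kink bound} if, on every heavy path and for every $I$, the functions $a_I$ and $b_I$ have at most $\rho n_I$ kinks and $M_{v_m}$ has at most $\rho N$ kinks. This covers $h_t=b_{[t,t]}$.

\begin{theorem}\label{thm:kinks}
For all data and all penalties, the following numbers are kink bounds:
\begin{enumerate}
\item[(a)] $\rho=1+2W$, if the weights belong to $\{1,\dots,W\}$;
\item[(b)] $\rho=3$, if the tree is a chain;
\item[(c)] $\rho=(1+6\sigma)(1+\log n)$ with $\sigma=8^{\lceil\sqrt{\log(n+1)}\,\rceil}$, in every case.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:type}. For the other parts, write $a_{[l,r]}$ as the minimum of the functions $g_s=\theta_{s-1}+h_s+\dots+h_r$, $l\le s\le r$. The message $M_{v_m}$ has the same form with $[l,r]=[1,m]$ and the additional function $g_{m+1}=\theta_m$. In both cases $g_s-g_{s+1}$ equals $h_s$ up to a constant. Given a subdivision for the $g_s$, each kink of their minimum is a point of the subdivision or a kink of some $h_t$ with $l\le t\le r$. Each kink of $b_{[l,r]}$ is of the second kind.

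On a chain, each $h_t$ is convex and has one kink. So Lemma~\ref{lem:two} gives (b).

In general, $h_t$ has at most $n_t$ convex kinks by Lemma~\ref{lem:type}. So Lemma~\ref{lem:switch} gives subdivisions with at most $6\sigma n_I$ points for $a_I$ and at most $6\sigma N$ points for $M_{v_m}$. Suppose that $M_c$ has at most $\rho'|T_c|$ kinks for each light child $c$ along the path. Then $h_t$ has at most $(1+\rho')n_t$ kinks, and the required bounds hold on this path with $\rho'+1+6\sigma$. We start with $\rho'=0$ on the paths without light children. Since heavy paths are nested at most $1+\log n$ deep, (c) follows.
\end{proof}

\section{A near-linear algorithm for exact minimization on trees}\label{sec:algorithm}

Even if each $F_t$ has linear size, writing all of them down may take quadratic time. In Section~\ref{ssec:lazy} we replace them by simpler arrays with the same minima. Section~\ref{ssec:hull} provides a data structure for these arrays. The algorithm is given in Section~\ref{ssec:alg} and analyzed in Section~\ref{ssec:complexity}.

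Arithmetic operations and comparisons of real numbers have unit cost. A piecewise affine function is stored as the sorted array of its maximal pieces. The sum and the minimum of two such functions take linear time, and an evaluation takes logarithmic time.

\subsection{Finding the minima without truncation}\label{ssec:lazy}

Fix a heavy path, and let $Y_t=\{f_x:x\in V_t\}$ and $Y=Y_1\cup\dots\cup Y_m$. We define arrays $\widetilde F_t\colon Y\to\R$ by $\widetilde F_0=0$ and
\begin{equation}\label{eq:lazy}
 \widetilde F_t(y)=\begin{cases}F_t(y),& y\in Y_t,\\ \widetilde F_{t-1}(y)+h_t(y),& y\in Y\setminus Y_t.\end{cases}
\end{equation}

\begin{lemma}\label{lem:lazy}
For $1\le t\le m$ we have $\min_Y\widetilde F_t=\mu_t$, and every minimizer of $\widetilde F_t$ minimizes $F_t$ on $\R$.
\end{lemma}

\begin{proof}
Since $F_t\le F_{t-1}+h_t$, induction gives $\widetilde F_t\ge F_t$ on $Y$. So it suffices to find $y\in Y$ with $\widetilde F_t(y)\le\mu_t$.

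By \eqref{eq:path} there is $s\le t$ with $\mu_t=\theta_{s-1}+\min b_{[s,t]}$. The function $b_{[s,t]}$ tends to $+\infty$ in both directions. Its leftmost minimizer $y$ is a convex kink, hence a convex kink of some $h_i$ with $s\le i\le t$. By Lemma~\ref{lem:type}, $y\in Y_i$. Let $j$ be the largest index in $[s,t]$ with $y\in Y_j$. Then \eqref{eq:lazy} and \eqref{eq:path} give
\[
 \widetilde F_t(y)=F_j(y)+h_{j+1}(y)+\dots+h_t(y)\le\theta_{s-1}+b_{[s,t]}(y)=\mu_t.\qedhere
\]
\end{proof}

\subsection{The hull tree}\label{ssec:hull}

The update \eqref{eq:lazy} adds affine functions to a few ranges of an array. Such an addition does not change which points of a range lie on its lower convex hull. We may therefore use the structure of \cite{OvL}. We include a proof of the batched version which we need.

\begin{lemma}\label{lem:hull}
Let $y_1<\dots<y_K$ be fixed. An array $z_1,\dots,z_K$ can be stored in $O(K)$ space, after $O(K\log 2K)$ preprocessing time, such that the following holds.
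\begin{enumerate}
\item[(i)] Reading an entry and finding a smallest entry take $O(\log 2K)$ time.
\item[(ii)] Let $[1,K]$ be partitioned into $p$ intervals, with an affine function for each of them. Adding to every $z_j$ the value at $y_j$ of the function of its interval takes $O(p\log(2K/p)\log 2K)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a balanced binary tree with leaves $1,\dots,K$, and identify each node with its set of leaves. For a node $x$ let
\[
 \psi_x(\lambda)=\min_{j\in x}\,(z_j-\lambda y_j).
\]
If $x$ has left child $L$ and right child $R$, all slopes of $\psi_L-\psi_R$ are positive. So this function has a unique zero $\lambda_x$. We have $\psi_x=\psi_L$ for $\lambda\le\lambda_x$ and $\psi_x=\psi_R$ for $\lambda\ge\lambda_x$. The affine function $y\mapsto\lambda_xy+\psi_x(\lambda_x)$ is the \emph{bridge} of $x$. Adding an affine function to all entries of $x$ adds the same function to the bridges of $x$ and of its descendants.

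Each node stores an affine function, its \emph{tag}, such that $z_j$ is the value at $y_j$ of the sum of the tags from the root to $j$. An inner node $x$ also stores its bridge minus the sum of the tags from the root to $x$. This difference depends only on the tags strictly below $x$. When descending the tree we accumulate the tags, and so recover each bridge in constant time. To find a smallest entry we descend from the root, going left if $0\le\lambda_x$ and right otherwise. This proves (i).

Next we compute the bridge of $x$ in $O(\log 2K)$ time from the bridges below $x$. Choose $\eta$ strictly between the abscissae of $L$ and those of $R$. We maintain nodes $A\subseteq L$ and $B\subseteq R$ with
\[
 \psi_A(\lambda_x)=\psi_B(\lambda_x)=\psi_x(\lambda_x),
\]
starting with $L$ and $R$. The function $\varphi_A(\lambda)=\psi_A(\lambda)+\lambda\eta$ is strictly increasing, the function $\varphi_B(\lambda)=\psi_B(\lambda)+\lambda\eta$ is strictly decreasing, and they meet at $\lambda_x$. If $A$ and $B$ are inner nodes, monotonicity gives
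\[
\begin{aligned}
 \varphi_A(\lambda_A)\le\varphi_B(\lambda_B)&\ \Longrightarrow\ \lambda_x\ge\min(\lambda_A,\lambda_B),\\
 \varphi_A(\lambda_A)>\varphi_B(\lambda_B)&\ \Longrightarrow\ \lambda_x\le\max(\lambda_A,\lambda_B).
\end{aligned}
\]
In either case we have located $\lambda_x$ relative to $\lambda_A$ or to $\lambda_B$, and we replace that node by the appropriate child. If only $A$ is a leaf, then $\varphi_A$ is a known affine function, and comparing $\varphi_A(\lambda_B)$ with $\varphi_B(\lambda_B)$ lets us descend from $B$. The case where only $B$ is a leaf is symmetric. When both are leaves, the bridge is the line through their two points. Computing all bridges from the bottom up gives the preprocessing bound.

For (ii), call a node \emph{split} if it is not contained in one of the $p$ intervals. At depth $d$ there are at most $\min(2^d,p)$ split nodes, so there are $O(p\log(2K/p))$ in total. We add the appropriate affine function to the tag of each maximal node which is not split. Then we recompute the bridges of the split nodes from the bottom up.
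\end{proof}

\subsection{The tree algorithm}\label{ssec:alg}

\paragraph{The forward pass.}
We treat each heavy path after all heavy paths below it. First we form the functions $h_t$ from the messages of the light children, and discard these messages. We sort $Y$ and store $\widetilde F_0$ in a hull tree. Then we call the following procedure with $I=[1,m]$ and an empty stack.

\medskip
\noindent\textsc{Solve}$(I)$. If $I$ is empty, do nothing. Otherwise:
\begin{enumerate}
\item Let $t$ be the first index of $I$ with $\sum_{s\in I,\,s\le t}n_s\ge n_I/2$. Let $I_-$ and $I_+$ be the parts of $I$ before and after $t$.
\item Call \textsc{Solve}$(I_-)$.
\item Push $(a_{[t,t]},b_{[t,t]})=(\theta_{t-1}+h_t,\,h_t)$ onto the stack. For each $y\in Y_t$, compute $F_t(y)$ from $F_0(y)=0$ by applying \eqref{eq:transfer} to the pairs on the stack, from bottom to top.
\item Update the hull tree from $\widetilde F_{t-1}$ to $\widetilde F_t$. Record a minimizer $y_{v_t}$ of $\widetilde F_t$, the minimum $\mu_t$, and $\theta_t=\mu_t+\gamma_{v_t}$.
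\item Call \textsc{Solve}$(I_+)$.
\item Using \eqref{eq:merge}, replace the (at most three) pairs of $I_-$, $[t,t]$ and $I_+$ on the stack by $(a_I,b_I)$.
\end{enumerate}

The indices reach step 3 in increasing order, so $\theta_{t-1}$ is known when it is needed. After the push, the stack holds the pairs $(a_J,b_J)$ of consecutive intervals $J$ which partition $[1,t]$. Hence step 3 is correct, and step 4 is correct by Lemma~\ref{lem:lazy}. At the end we store the message $M_{v_m}=\min(a_{[1,m]},\theta_m)$ and discard the other functions of the path.

\paragraph{Reconstruction of a minimizer.}
After the forward pass we know $y_v$, $\mu_v$ and $\theta_v$ for all $v$. For a single number $y$, the recursion \eqref{eq:dp} now yields $F_v(y)$ in $O(|T_v|)$ time and $h_t(y)$ in $O(n_t)$ time.

We visit the heavy paths from the root downwards. The top vertex $v_m$ receives the value $y$ of its parent if $F_m(y)\le\theta_m$. Otherwise, or if it is the root, it receives $y_{v_m}$. Suppose that $v_t$ has just received the value $y$ and that $F_t(y)$ is known. We scan $s=t,t-1,\dots$ until
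\[
 \theta_{s-1}+h_s(y)+\dots+h_t(y)=F_t(y),
\]
which happens by \eqref{eq:path}. We assign $y$ to $v_s,\dots,v_t$. If $s>1$, the vertex $v_{s-1}$ receives $y_{v_{s-1}}$, at which $F_{s-1}$ equals $\mu_{s-1}$, and a new scan starts there. The scans are disjoint, so the whole path takes $O(N)$ time.

If a scan starts at $v_t$ with the value $y$, the resulting signal costs at most $F_t(y)$ on $T_{v_t}$. This follows by induction on $|T_{v_t}|$. Indeed, the subtree of each light child $c$ of $v_s,\dots,v_t$ contributes at most $M_c(y)$, including its parent edge. Likewise, $T_{v_{s-1}}$ and its parent edge contribute at most $\theta_{s-1}$. At the root we conclude that the signal minimizes $P$.

\subsection{Time and space complexity}\label{ssec:complexity}

On a heavy path we put $d_t=\log(2N/n_t)\ge1$.

\begin{lemma}\label{lem:sum}
The sum of $n_td_t$ over all heavy paths and all $t$ is at most $n(1+2\log n)$.
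\end{lemma}

\begin{proof}
Charge $d_t$ to each vertex of $V_t$. A vertex $x$ is charged once by each heavy path which meets its way to the root. Let $N_0<\dots<N_j=n$ be the subtree sizes of the top vertices of these paths, and let $N_{-1}=1$. On the $i$th path, the set $V_t$ containing $x$ has at least $N_{i-1}$ elements. So $x$ is charged at most $\sum_{i=0}^j\log(2N_i/N_{i-1})=j+1+\log n$, and $j\le\log n$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the $L^1$-Potts functional \eqref{eq:potts} on a tree with $n$ vertices, with arbitrary real data and arbitrary penalties $\gamma_e\ge0$. The algorithm of Section~\ref{ssec:alg} is deterministic and computes an exact minimizer. It obeys the following worst-case bounds.
\begin{enumerate}
\item[(a)] For unit weights it needs $O(n\log^2n)$ time and $O(n)$ space. For weights in $\{1,\dots,W\}$ it needs $O(Wn\log^2n)$ time and $O(Wn)$ space.
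\item[(b)] For arbitrary positive weights on a chain it needs $O(n\log^2n)$ time and $O(n)$ space.
\item[(c)] For arbitrary positive weights on an arbitrary tree it needs $n\,2^{O(\sqrt{\log n})}$ time and space.
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness was shown in Section~\ref{ssec:alg}. Let $\rho$ be the least kink bound; the algorithm need not know it. By Theorem~\ref{thm:kinks} we have $\log(\rho n)=O(\log n)$, and it suffices to prove the bounds $O(\rho n\log^2n)$ for the time and $O(\rho n)$ for the space.

Fix a heavy path. The function $h_t$ is obtained by sorting the kinks of its summands, in $O(\rho n_t\log n)$ time. Sorting $Y$ and building the hull tree take $O(N\log n)$ time.

In step 1 we have $n_{I_-},n_{I_+}\le n_I/2$. Hence an index $t$ belongs to at most $d_t$ of the intervals on which \textsc{Solve} is called. Steps 1 and 6 take $O(\rho n_I)$ time per call, and thus $O(\rho\sum_tn_td_t)$ time in total.

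When $t$ reaches step 3, at most $d_t$ calls are active, and each of them accounts for at most two pairs on the stack. So step 3 takes $O(\rho n_t+n_td_t\log n)$ time.

In step 4, the array $\widetilde F_t-\widetilde F_{t-1}$ equals $h_t$ outside $Y_t$. Its entries on $Y_t$ are obtained from step 3 and Lemma~\ref{lem:hull}(i). So it is affine on each of $p\le(\rho+2)n_t+1$ index intervals, which we locate by binary search. Since $|Y|\le N$,
\[
 p\log(2|Y|/p)\le p\,d_t+p\log(n_t/p)\le p\,d_t+n_t .
\]
By Lemma~\ref{lem:hull}, step 4 takes $O(\rho n_td_t\log n)$ time.

Including the reconstruction, the path thus costs $O(\rho\log n\sum_tn_td_t)$. Lemma~\ref{lem:sum} gives the time bound.

At any moment, the stored messages belong to disjoint subtrees, and the pairs on the stack belong to disjoint sets $V_J$. Together with the functions $h_t$ of the current path they occupy $O(\rho n)$ space. The hull tree and the recorded numbers occupy $O(n)$ space.
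\end{proof}

If all input numbers are integers of size $n^{O(1)}$, then so are the coefficients of all pieces and tags. Kinks and the coefficients of bridges are quotients of such integers. In this case the bounds also hold on a machine with words of $O(\log n)$ bits.

\section{Hardness of the $L^1$-Potts problem for periodic signals}\label{sec:cycles}

In this section the graph is a cycle. The lower bound in Theorem~\ref{thm:cycle} rests on the following assumption from \cite{AHRVW}.

\medskip
\noindent\textbf{$k$-Cycle hypothesis.} \emph{For every $\varepsilon>0$ there is $k$ such that no algorithm, deterministic or randomized, decides in $O(m^{2-\varepsilon})$ time whether a directed graph with $m$ edges contains a directed cycle of length $k$.}
\medskip

Unlike the 3SUM and APSP hypotheses \cite{AVW}, it has to our knowledge not been refuted. The reduction below is unconditional.

We encode a sequence of relations in a periodic signal. A coarse signal confines the jumps to certain zones. A small perturbation then couples the positions of the jumps within these zones. Until Theorem~\ref{thm:cycle}, all weights are $1$ and there is one common positive penalty.

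A set $S$ of edges, called \emph{cuts}, divides the cycle into segments. Let $\operatorname{cost}(S)$ be $|S|$ times the penalty, plus the sum of $\min_y\sum_v|y-f_v|$ over the segments. Then $\min P=\min_S\operatorname{cost}(S)$. If $S$ is optimal, choosing a median on each segment gives a minimizer of $P$ which jumps exactly at $S$.

\subsection{The coarse signal}

Let $N,L\ge1$, $[N]=\{1,\dots,N\}$ and $z=2N+2$. The signal $f^0$ consists of $L$ copies of the following eight constant blocks. Its penalty is $74z$.
\[
\begin{array}{c|cccccccc}
 \text{block}&C&Z_1&A&Z_2&B&Z_3&D&Z_4\\ \hline
 \text{length}&150z&z&20z&z&21z&z&150z&z\\
 \text{value}&0&-3&-6&-1&1&2&4&2
\end{array}
\]
The blocks $Z_j$ are the \emph{zones}. A cut \emph{in a zone at position} $s\in\{0,\dots,z\}$ lies after the first $s$ vertices of the zone. We call $S$ \emph{regular} if its cuts in each copy are of one of two types:
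\[
 \text{I: one cut in each of }Z_3,Z_4;\qquad \text{II: one cut in each of }Z_1,Z_2,Z_4 .
\]
Each segment of a regular set has a \emph{core}. This is the block $C$ or $D$ which it contains, or the block $A$ if the segment runs from $Z_1$ to $Z_2$. The \emph{level} of the segment is the value of its core.

\begin{lemma}\label{lem:coarse}
The optimal sets of cuts for $f^0$ are exactly the regular ones. Their cost is $297zL$, and it is attained by assigning to each segment its level.
\end{lemma}

\begin{proof}
Medians can be chosen among the data, so we consider only integer-valued signals $u$. Let $\bar P$ be the functional obtained by contracting each block to one vertex, with the length of the block as its weight. Choose one representative from each block uniformly at random, and let $\bar u$ be the restriction of $u$ to the representatives. Then $\bar u$ has at most as many jumps as $u$, and its expected data term is that of $u$. Conversely, each contracted signal extends to a blockwise constant one of the same cost. Hence $\min P=\min\bar P$. Moreover, if $u$ minimizes $P$, then \emph{every} choice of representatives gives a minimizer of $\bar P$ with as many jumps as $u$.

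We determine the minimizers of $\bar P$, measuring costs in units of $z$. Since $150>2\cdot74$, they satisfy $\bar u_C=0$ and $\bar u_D=4$. Between $D$ and the next $C$ the least cost is $74+2$, and it requires $\bar u_{Z_4}\in\{0,4\}$. Between $C$ and $D$, let $j$ be the number of jumps of the sequence $(0,\bar u_A,\bar u_B,4)$. The cost of this part is at least
\begin{equation}\label{eq:coarse}
 74j+20\,|\bar u_A+6|+21\,|\bar u_B-1| .
\end{equation}
\begin{itemize}
\item If $j=1$, then $(\bar u_A,\bar u_B)$ is $(0,0)$, $(0,4)$ or $(4,4)$, and \eqref{eq:coarse} is $215$, $257$ or $337$.
\item If $j=2$, then $\bar u_A=0$, or $\bar u_A=\bar u_B$, or $\bar u_B=4$. Accordingly, \eqref{eq:coarse} is at least $268$, at least $288$, or equal to $211+20|\bar u_A+6|$.
\item If $j=3$, then \eqref{eq:coarse} is at least $222$.
\end{itemize}
So a cost of at most $221$ requires $(\bar u_A,\bar u_B)\in\{(0,0),(-6,4)\}$ and leaves no room for a further jump. Each zone then takes the value of one of its neighbours. Whichever neighbours are used, $Z_1,Z_2,Z_3$ add $3+1+2$ in the first case and $3+5+2$ in the second. Both totals are $221$. Thus $\min P=(221+76)zL$.

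Let $u$ minimize $P$. The pairs $(0,0)$ and $(-6,4)$ differ in both coordinates, and the representatives of $A$ and $B$ may be changed separately. So in each copy the same pair occurs for all choices. For $(0,0)$, the signal $u$ is $0$ from $C$ to $B$ and $4$ on $D$. For $(-6,4)$, it is $0$ on $C$, $-6$ on $A$, and $4$ from $B$ to $D$. Each remaining zone contains a jump. It contains only one, since $u$ and $\bar u$ have equally many jumps. Hence optimal sets are regular. Conversely, the value of a zone which is cut is the midpoint of the two adjacent levels. So all regular sets attain $297zL$.
\end{proof}

\subsection{Encoding of relations}

A finite subset of $\Z^2$ is \emph{monotone} if it can be listed so that both coordinates are nondecreasing. The next lemma is a discrete form of Young's inequality.

\begin{lemma}\label{lem:young}
Let $X,Y\subset\Z\cap[-U,U]$ and let $R\subseteq X\times Y$ be monotone. There are functions $\Phi$ on $X$ and $\Psi$ on $Y$, with even integer values of size $O(U^2)$, such that
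\[
 \Theta(x,y)=\Phi(x)+\Psi(y)-4xy
\]
is nonnegative on $X\times Y$ and vanishes exactly on $R$. They can be computed in $O(U)$ time.
\end{lemma}

\begin{proof}
List $R$ as $(x_1,y_1),(x_2,y_2),\dots$ with nondecreasing coordinates. Put $\Phi(x_1)=4x_1y_1$, $\Psi(y_1)=0$ and
\[
\begin{aligned}
 \Phi(x_{i+1})&=\Phi(x_i)+2(x_{i+1}-x_i)(y_{i+1}+y_i),\\
 \Psi(y_{i+1})&=\Psi(y_i)+2(y_{i+1}-y_i)(x_{i+1}+x_i).
\end{aligned}
\]
This is consistent when a coordinate repeats, and it gives $\Theta(x_i,y_i)=0$ for all $i$. For $i<j$ it follows that
\[
 \Theta(x_i,y_j)=2\sum_{l=i}^{j-1}(y_{l+1}-y_l)(x_{l+1}+x_l-2x_i)\ge0 .
\]
Suppose that the sum vanishes. If $y_j=y_i$, then $(x_i,y_j)\in R$. Otherwise the last $l<j$ with $y_{l+1}>y_l$ satisfies $x_{l+1}=x_i$, so $(x_i,y_j)=(x_{l+1},y_{l+1})\in R$. The case $i>j$ is symmetric. At all arguments not used so far, let $\Phi$ and $\Psi$ equal a sufficiently large even number of size $O(U^2)$.
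\end{proof}

A relation $R\subseteq[N]^2$ is \emph{simple} if it is given as a union of two monotone sets $R'$ and $R''$, possibly empty, such that $y'\le y''$ for all $(x',y')\in R'$ and $(x'',y'')\in R''$. A sequence $R_1,\dots,R_L$ \emph{closes up} if there are $x^0,\dots,x^L$ with $x^L=x^0$ and $(x^{i-1},x^i)\in R_i$ for all $i$.

\begin{lemma}\label{lem:encode}
Let $R_1,\dots,R_L\subseteq[N]^2$ be simple. In $O(LN)$ time one can compute integer data on a cycle with $n=345zL$ vertices, an integer penalty $\gamma$ and an integer $\tau$, all of size $n^{O(1)}$, such that $\min P\le\tau$ if and only if the sequence closes up.
\end{lemma}

\begin{proof}
We take $f=Gf^0+\delta$ and $\gamma=74zG$, where the integer vector $\delta$ is defined below and $G=2\|\delta\|_1+1$. The cost of any $S$ differs by at most $\|\delta\|_1$ from $G$ times its cost for $f^0$, and the cost for $f^0$ is an integer. By Lemma~\ref{lem:coarse}, every optimal $S$ is therefore regular. From now on let $S$ be regular.

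\emph{The cost of a segment.}
On each of the blocks $C$, $A$, $D$, let $\delta$ run through $\pm1,\pm3,\dots,\pm(\ell-1)$, where $\ell$ is the (even) length of the block. For a vertex $v$, let $\epsilon_v$ be the sign of $f^0_v$ minus the level of its segment. It vanishes exactly on the core. The \emph{tilt} $\kappa$ of a segment is the sum of its signs. We will see in \eqref{eq:tilts} that $|\kappa|<\ell$, where $\ell$ is the length of the core.

Fit a segment of level $\lambda$ by the constant $G\lambda+y$. For $v$ outside the core,
\begin{equation}\label{eq:linear}
 |f_v-G\lambda-y|\ge G|f_v^0-\lambda|+\epsilon_v\delta_v-\epsilon_vy .
\end{equation}
The function $\sum_{v\in\mathrm{core}}|y-\delta_v|$ equals $\ell^2/2$ at $0$ and has slope $2i$ on $(2i-1,2i+1)$ for $|2i|\le\ell$. After subtracting $\kappa y$, it is minimal at $y=\kappa$, with the value $\ell^2/2-\lceil\kappa^2/2\rceil$. At this point \eqref{eq:linear} is an equality, since $|\delta_v|+|\kappa|\le\|\delta\|_1<G$. Hence
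\begin{equation}\label{eq:cost}
 \operatorname{cost}(S)=297zLG+\sum_{\text{segments}}\bigl(\ell^2/2-\lceil\kappa^2/2\rceil\bigr)+\sum_v\epsilon_v\delta_v .
\end{equation}

\emph{The tilts.}
In a given copy, write the position of the cut in $Z_j$ as $z-2x_j$ for $j=1,4$, and as $2x_j$ for $j=2,3$. Thus $0\le x_j\le z/2$. We call the cut \emph{proper} if $x_j\in[N]$. Let $x_0$ be the variable $x_4$ of the preceding copy. Put
\[
 (x',\xi)=(x_3,\;x_3)\ \text{ in type I},\qquad (x',\xi)=(x_1,\;x_2-11z)\ \text{ in type II}.
\]
Counting signs gives the tilts of the segments with cores $C$, $A$ and $D$:
\begin{equation}\label{eq:tilts}
 \kappa_C=2x_0+2x'-z,\qquad \kappa_A=2x_1+2x_2,\qquad \kappa_D=2\xi+2x_4-2z .
\end{equation}
Here $\kappa_A$ occurs in type II only. For $\kappa_C$ in type I we used that $Z_1,A,Z_2,B$ contribute $-z-20z-z+21z=-z$. For $\kappa_D$ in type II we used that $B,Z_3$ contribute $-22z$. The three tilts have absolute value at most $z$, $2z$ and $24z$, so indeed $|\kappa|<\ell$.

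\emph{The perturbation of the zones.}
Let $R'\cup R''$ be the relation belonging to the copy. Since it is simple, the set
\[
 \widehat R=\{(x-11z,\,y):(x,y)\in R'\}\cup R''
\]
is monotone. Let $\Phi,\Psi,\Theta$ be given by Lemma~\ref{lem:young} for $\widehat R$, with $X=([N]-11z)\cup[N]$ and $Y=[N]$. With $p(x)=4x^2-2zx$ and $q(x)=2x^2-4zx$, define on $[N]$
\[
\begin{aligned}
 \pi_1(x)&=p(x)+4x^2, &\qquad \pi_2(x)&=4x^2+(\Phi+q)(x-11z),\\
 \pi_3(x)&=p(x)+(\Phi+q)(x), & \pi_4(x)&=(\Psi+q)(x)+p(x).
\end{aligned}
\]
All these values are even. Let $H$ be a large even number, to be fixed below.

On each zone we let $\delta$ have sum zero. A zone which is not cut has a constant sign, so it contributes $0$ to the last sum in \eqref{eq:cost}. The same is true for $C$, $A$ and $D$. In a zone which is cut at position $s$, the first $s$ vertices have a sign $\epsilon$ depending only on the zone, and the others have the sign $-\epsilon$. So the zone contributes $2\epsilon$ times the $s$th partial sum of $\delta$. In this way we can realize any function of $s$ which takes even values and vanishes at $0$ and $z$. We let $Z_j$ contribute $\pi_j(x_j)-H$ for a proper cut and $0$ for any other cut.

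On $B$ we let $\delta$ vanish except at one vertex, where it equals $\beta=100z^2-H/2$. This vertex contributes $\beta$ in type I and $-\beta$ in type II. Type II has one more cut and the additional term $\ell^2/2=200z^2$ for the core $A$. These constants balance, because
\[
 -2H+\beta=-3H-\beta+200z^2 .
\]

\emph{The minimal cost.}
We have shown that there is a number $\tau_0$, independent of $S$, with
\[
\begin{gathered}
 \operatorname{cost}(S)=\tau_0+H\cdot\#\{\text{improper cuts}\}+r(S),\\
 r(S)=\sum_{\text{proper cuts}}\pi_j(x_j)-\sum_{\text{segments}}\lceil\kappa^2/2\rceil .
\end{gathered}
\]
We have $|r(S)|=O(Lz^2)$, independently of $H$. Choose $H=O(Lz^2)$ larger than twice this bound. Then all cuts of an optimal set are proper. In that case the tilts are even, and we have
\begin{align*}
 p(x_0)+p(x')-\kappa_C^2/2&=2(x_0-x')^2-z^2/2,\\
 4x_1^2+4x_2^2-\kappa_A^2/2&=2(x_1-x_2)^2,\\
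 (\Phi+q)(\xi)+(\Psi+q)(x_4)-\kappa_D^2/2&=\Theta(\xi,x_4)-2z^2 .
\end{align*}
We sum these identities around the cycle and put $\tau=\tau_0-\frac52z^2L$. This yields
\[
 \operatorname{cost}(S)=\tau+\sum_{\text{copies}}\Bigl(2(x_0-x')^2+2(x_1-x_2)^2+\Theta(\xi,x_4)\Bigr),
\]
where the middle term is omitted in type I. Each summand is nonnegative. In type I it vanishes if and only if $x_3=x_0$ and $(x_0,x_4)\in R''$. In type II it vanishes if and only if $x_1=x_2=x_0$ and $(x_0,x_4)\in R'$. Hence $\min P\le\tau$ if and only if the sequence closes up. The bounds on the size of the numbers and on the time follow from the construction.
\end{proof}

\subsection{The complexity of the periodic problem}

\begin{theorem}\label{thm:cycle}
Consider the $L^1$-Potts functional on a cycle with $n$ vertices.
\begin{enumerate}
\item[(a)] For arbitrary weights and penalties, a minimizer can be computed in $O(n^2\log^2n)$ time and $O(n)$ space.
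\item[(b)] Assume the $k$-Cycle hypothesis, and let $\varepsilon>0$. Then the minimal value cannot be computed in $O(n^{2-\varepsilon})$ time. This holds even for unit weights, a common integer penalty and integer data, all of size $n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A minimizer is constant or jumps at some edge. For each edge $e$, solve the problem on the chain obtained by deleting $e$, using Theorem~\ref{thm:main}(b). The best of these signals and of a constant weighted median minimizes $P$. This proves (a).

For (b), fix $k\ge3$ and consider a directed graph with $m$ edges and no isolated vertices. Its vertices may be taken from $[N]$, where $N<4m$ is a power of two. As in colour coding \cite{AYZ}, give each vertex a random colour in $\Z/k\Z$, and let $E_i$ be the set of edges from colour $i$ to colour $i+1$. If $E_1,\dots,E_k$ closes up, the graph has a directed $k$-cycle. If it has such a cycle, the sequence closes up with probability at least $k^{-k}$.

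We write each $E_i$ as a composition of $2+\log N$ simple relations. Let $\alpha(e)$ be the rank of $e\in E_i$ when $E_i$ is sorted by tails, and $\alpha'(e)$ its rank when $E_i$ is sorted by heads. The relations $\{(\operatorname{tail}(e),\alpha(e))\}$ and $\{(\alpha'(e),\operatorname{head}(e))\}$ are monotone. Between them we need a permutation of $[N]$ which extends $\alpha(e)\mapsto\alpha'(e)$. Binary radix sort carries out any permutation in $\log N$ passes. Each pass moves the items whose current bit is $0$ in front of those whose bit is $1$, and it keeps the order within both groups. So each pass is a simple relation.

Lemma~\ref{lem:encode} now gives a Potts problem with $n=O(km\log m)$ vertices whose minimal value tells whether $E_1,\dots,E_k$ closes up. Suppose that it can be solved in $O(n^{2-\varepsilon})$ time, where we may assume $\varepsilon\le1$. With $O(k^k)$ independent colourings we then detect $k$-cycles in $O(m^{2-\varepsilon/2})$ time, for every fixed $k$. This contradicts the hypothesis.
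\end{proof}

\section{Conclusion and open problems}

With unit weights, the $L^1$-Potts functional can be minimized exactly in $O(n\log^2n)$ time and linear space on every tree. Under the $k$-Cycle hypothesis, the single edge which closes a chain to a cycle raises the exponent from $1$ to $2$.

For arbitrary real weights on branching trees we have proved only the bound $n\,2^{O(\sqrt{\log n})}$. The loss comes entirely from Theorem~\ref{thm:kinks}(c), and we do not know whether a polylogarithmic kink bound holds in this case. We also do not know whether one logarithm can be removed from Theorem~\ref{thm:main}(a). Finally, our bounds on the size of the messages use that the data term is piecewise affine, so they do not cover the $L^2$-Potts functional on trees.

\end{document}
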